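# A Short Proof of the Optimality Conditions for Boundary Control of Steady Navier–Stokes Flow with Small Data and a Regularized Directional Do-Nothing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider velocity tracking by Dirichlet controls for the steady Navier–Stokes equations in a bounded Lipschitz domain of dimension two or three. The open boundary carries a directional do-nothing condition, regularized by a function with bounded Lipschitz derivative. For small forces and controls, Nogueira, Silvestre and Tiago derived first order optimality conditions by differentiating the control-to-state mapping. We give a short proof under a smallness condition implied by theirs. One contraction estimate provides the state, its uniqueness and its Lipschitz dependence on the control. One identity for the increment of the cost then provides the optimality conditions. Neither compactness nor a derivative of the state is needed. A sign in the published variational inequality has to be corrected, and an example shows that the correction is necessary.

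**Keywords** Navier–Stokes equations · Directional do-nothing condition · Boundary control · Adjoint system · Oseen iteration

**Mathematics Subject Classification** 76D05 · 76D55 · 49K20

## 1 Introduction

Flows in pipes and blood vessels are usually computed in truncated domains. On the artificial boundary, the classical do-nothing condition gives no control of the kinetic energy carried by backflow. The directional do-nothing condition of Bruneau and Fabrie [2] and Braack and Mucha [1] adds a term that compensates for this energy.

Dirichlet control of steady Navier–Stokes flow was analysed in [5] and, with a classical do-nothing outlet, in [9]. Nogueira, Silvestre and Tiago [12] treated a regularized directional do-nothing (RDDN) condition, which involves a Stokes reference flow depending on the control. Their main result, [12, Theorem 9.1], is a first order optimality system with two adjoint problems.

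The proof in [12] is the only one of this result that we know. It imports the well-posedness of the state equations from [11] and then proves Lipschitz estimates. Next it solves a linearized system and shows that the difference quotients of the states converge to its solution. Finally, it eliminates that solution by duality.

Our aim is to reach the result with much less. We observe that the smallness assumption of [12] makes the Oseen iteration a contraction on the whole space of solenoidal fields vanishing on the Dirichlet boundary, uniformly in the control. A single estimate therefore replaces both the theory imported from [11] and the Lipschitz analysis of [12, Sect. 6]. We then test the adjoint equations with the difference of two actual states and the difference of their reference flows. This removes the differentiability analysis of [12, Sect. 7].

Both devices are known in other settings. For Dirichlet conditions, the contraction property of the Oseen (or Picard) iteration is classical; see [4, Chap. IV] and [13]. Differentiating a cost while using only Lipschitz continuity of the state is the idea of the rearrangement method of Ito, Kunisch and Peichl [6] in shape optimization; see also [7]. Another general route is the implicit function theorem, compared with that method in [8]. Here it would require continuous Fréchet differentiability of the nonlinear boundary operator, in addition to the existence, uniqueness and coercivity statements below. We need only a pointwise Taylor inequality.

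## 2 Formulation of the Problem, Structure of the Paper and Main Results

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with outward unit normal $\boldsymbol n$. Its boundary $\Gamma$ is dissected into nonempty, relatively open parts $\Gamma_D$ and $\Gamma_N$, as in [10, p. 99]. Given a viscosity $\nu>0$, a force $f$ and a control $g$, the state equations are

$$
\begin{cases}
-\nu\Delta v+v\cdot\nabla v+\nabla p=f,\qquad \nabla\cdot v=0&\text{in }\Omega,\\
v=g&\text{on }\Gamma_D,\\
\nu\,\partial_{\boldsymbol n}v-p\boldsymbol n+\tfrac12\Psi(v\cdot\boldsymbol n)(v-v_r)=0&\text{on }\Gamma_N.
\end{cases}\tag{2.1}
$$

The reference flow $(v_r,p_r)$ solves

$$
\begin{cases}
-\nu\Delta v_r+\nabla p_r=0,\qquad\nabla\cdot v_r=0&\text{in }\Omega,\\
v_r=g&\text{on }\Gamma_D,\\
\nu\,\partial_{\boldsymbol n}v_r-p_r\boldsymbol n=0&\text{on }\Gamma_N.
\end{cases}\tag{2.2}
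$$

We assume throughout that $\Psi\in C^1(\mathbb R)$ and that, for some constants $M$ and $L$,

$$
\Psi(t)\ge -t,\qquad |\Psi'(t)|\le M,\qquad |\Psi'(t)-\Psi'(t')|\le L|t-t'|\qquad(t,t'\in\mathbb R).\tag{2.3}
$$

Every regularization $\Psi_\delta$ of the negative part allowed in [12] satisfies (2.3).

For $v_\Omega\in L^2(\Omega)^n$ and $\tau\ge0$, the problem is to minimize

$$
j(g):=\frac12\|v(g)-v_\Omega\|_{2,\Omega}^2+\frac\tau2\|g\|_{T_D}^2
\quad\text{over}\quad
\mathcal U_{ad}:=\{g\in T_D:\|g\|_{T_D}\le\widehat\eta\}.\tag{2.4}
$$

Here $v(g)$ is the velocity in (2.1), and $T_D:=H^{1/2}_{00}(\Gamma_D)^n$ carries the $H^{1/2}$ inner product $(\cdot,\cdot)_{\Gamma_D}$. The radius $\widehat\eta>0$ and the force are subject to the smallness condition (4.2) below.

**Structure of the paper and main results.** Section 3 fixes the notation and treats the pressure and the reference flow. The contraction argument is Theorem 4.2, and the adjoint system is solved in Theorem 5.1. Section 6 contains the increment identity and the main result, Theorem 6.1. This is [12, Theorem 9.1] with one sign corrected. Section 7 shows that the inequality with the printed sign can fail.

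## 3 Notations and Auxiliary Results

We write $\gamma_D$ for the trace on $\Gamma_D$, $(\cdot,\cdot)_\Omega$ for the $L^2$ inner product, and $\langle\cdot,\cdot\rangle_{\Gamma_D}$ for the duality between $T_D'$ and $T_D$. Set

$$
X:=H^1(\Omega)^n,\quad Q:=L^2(\Omega),\quad U:=\{u\in X:\gamma_Du=0\},\quad V:=\{u\in U:\nabla\cdot u=0\}.
$$

The norm of $U$ is $|u|_U:=\|\nabla u\|_{2,\Omega}$. We allow any $f\in U'$ and denote its dual norm by $\|f\|$. This includes the forces of [12], where $\|f\|_{-1,\Omega}$ plays the role of $\|f\|$.

For $y,v,\varphi\in X$ and $q\in Q$, let

$$
\begin{aligned}
a(v,\varphi)&:=\nu\int_\Omega\nabla v:\nabla\varphi\,\mathrm dx,&
b(v,q)&:=-\int_\Omega q\,\nabla\cdot v\,\mathrm dx,\\
c(y,v,\varphi)&:=\int_\Omega (y\cdot\nabla v)\cdot\varphi\,\mathrm dx,&
d(y,v,\varphi)&:=\frac12\int_{\Gamma_N}\Psi(y\cdot\boldsymbol n)\,v\cdot\varphi\,\mathrm dS.
\end{aligned}
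$$

The embedding $H^1(\Omega)\subset L^4(\Omega)$ and the trace $H^1(\Omega)\to L^4(\Gamma)$ are continuous, and $|\Psi(t)|\le|\Psi(0)|+M|t|$. Hence $c(y,\cdot,\cdot)$ and $d(y,\cdot,\cdot)$ are bounded bilinear forms on $X$. By the Poincaré and Hölder inequalities, there are constants $\lambda_P\ge1$ and $C_c,C_d>0$ such that, for $y,v\in X$ and $u,\varphi\in U$,

$$
\begin{gathered}
\|u\|_X\le\lambda_P|u|_U,\qquad
|c(y,v,\varphi)|\le C_c\|y\|_X\|\nabla v\|_{2,\Omega}|\varphi|_U,\\
\frac M2\int_{\Gamma_N}|y||u||\varphi|\,\mathrm dS\le C_d\|y\|_X|u|_U|\varphi|_U.
\end{gathered}\tag{3.1}
$$

Any valid constants may be used here and in Lemma 3.1, in particular those of [12].

The sum $k:=c+d$ has two useful properties. Let $y,y'\in X$ and $u,\varphi\in U$. Since $\Psi$ is $M$-Lipschitz, (3.1) gives

$$
|k(y,u,\varphi)-k(y',u,\varphi)|\le(C_c+C_d)\|y-y'\|_X|u|_U|\varphi|_U.\tag{3.2}
$$

If $\nabla\cdot y=0$, Green's formula and (2.3) give the positivity for which the boundary condition was designed [1, 2]:

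$$
k(y,u,u)=\frac12\int_{\Gamma_N}\big[y\cdot\boldsymbol n+\Psi(y\cdot\boldsymbol n)\big]|u|^2\,\mathrm dS\ge0.\tag{3.3}
$$

We also use Bogovskii's theorem [3, Sect. III.3]: on a bounded Lipschitz domain there is a bounded linear operator $\mathcal B$, from the functions in $L^2(\Omega)$ with zero mean into $H_0^1(\Omega)^n$, such that $\nabla\cdot\mathcal Bq=q$. It has the following standard consequences.

**Lemma 3.1**

(i) *There is $\kappa_b>0$ such that every $g\in T_D$ has a solenoidal extension $G\in X$ with $\|G\|_X\le\kappa_b\|g\|_{T_D}$.*

(ii) *If $F\in U'$ vanishes on $V$, then $F=b(\cdot,q)$ for a unique $q\in Q$.*

*Proof* Near a point of $\Gamma_N$ the boundary is a Lipschitz graph, so some constant vector has positive normal component almost everywhere there. Multiplying it by a nonnegative cut-off function and normalizing, we get $\zeta\in U$ with $\int_\Omega\nabla\cdot\zeta\,\mathrm dx=1$. Then

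$$
Dq:=\bar q\,\zeta+\mathcal B(q-\bar q\,\nabla\cdot\zeta),\qquad\bar q:=\int_\Omega q\,\mathrm dx,
$$

defines a bounded right inverse $D:Q\to U$ of the divergence.

For (i), take a bounded extension operator $E:T_D\to X$ and put $G:=Eg-D(\nabla\cdot Eg)$. For (ii), note that $\varphi-D(\nabla\cdot\varphi)\in V$ for $\varphi\in U$, so $F(\varphi)=F(D(\nabla\cdot\varphi))$. We take for $-q$ the Riesz representative of $F\circ D$. It is unique because the divergence maps $U$ onto $Q$. □

With $G$ as in (i), let $\xi\in V$ solve $a(\xi,\varphi)=a(G,\varphi)$ for all $\varphi\in V$, and put $Rg:=G-\xi$. Then

$$
\nabla\cdot Rg=0,\qquad\gamma_DRg=g,\qquad a(Rg,\varphi)=0\quad\forall\varphi\in V.\tag{3.4}
$$

These conditions determine $Rg$, so $R$ is linear. By (ii), they say exactly that $Rg$ is the velocity $v_r$ of the weak solution of (2.2). By orthogonality, neither $\|\nabla Rg\|_{2,\Omega}$ nor $|\xi|_U$ exceeds $\|\nabla G\|_{2,\Omega}$. With $\kappa:=\kappa_b\lambda_P$, it follows that

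$$
\max\big\{\|Rg\|_X,\ \lambda_P\|\nabla Rg\|_{2,\Omega}\big\}\le2\kappa\|g\|_{T_D}.\tag{3.5}
$$

## 4 Well-Posedness of the State Equations and Lipschitz Continuity

A weak solution of (2.1) is a pair $(v,p)\in X\times Q$ such that $u:=v-Rg\in V$ and

$$
a(v,\varphi)+b(\varphi,p)+c(v,v,\varphi)+d(v,u,\varphi)=\langle f,\varphi\rangle\qquad\forall\varphi\in U.\tag{4.1}
$$

By Lemma 3.1 (ii), it suffices to satisfy (4.1) for $\varphi\in V$. The pressure then exists and is unique.

Put

$$
s:=2\kappa\widehat\eta,\qquad m:=\nu-C_cs,\qquad N:=\lambda_P(C_c+C_d).
$$

Our smallness condition is

$$
m>0\quad\text{and}\quad N\rho<m,\qquad\text{where }\rho:=\frac{\|f\|+C_cs^2}{m}.\tag{4.2}
$$

**Remark 4.1** The assumption [12, (5.2)] implies (4.2). With denominators cleared, it states that, for some $\varepsilon\in(0,1)$,

$$
C_cs<(1-\varepsilon)\nu,\qquad N\big[\|f\|+(1-\varepsilon)\nu s\big]<\varepsilon\nu\,(\nu-\lambda_PC_cs).
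$$

The first inequality gives $m>\varepsilon\nu$ and $C_cs^2\le(1-\varepsilon)\nu s$. Since $\lambda_P\ge1$, the second then gives $N(\|f\|+C_cs^2)<\varepsilon\nu m<m^2$.

From now on, $C$ denotes constants that are independent of $\tau$ and of the controls in $\mathcal U_{ad}$.

**Theorem 4.2** *Assume (2.3) and (4.2). For every $g\in\mathcal U_{ad}$, problem (4.1) has exactly one solution, and $|u|_U\le\rho$. The maps $g\mapsto u$ and $g\mapsto v$ are Lipschitz continuous from $\mathcal U_{ad}$ to $X$.*

*Proof* For $g\in\mathcal U_{ad}$ and $y\in V$, put $r:=Rg$ and consider the linear problem of finding $u\in V$ with

$$
B_{g,y}(u,\varphi):=a(u,\varphi)+c(u,r,\varphi)+k(r+y,u,\varphi)=\langle f,\varphi\rangle-c(r,r,\varphi)\qquad\forall\varphi\in V.\tag{4.3}
$$

By (3.1), (3.3) and (3.5),

$$
B_{g,y}(\varphi,\varphi)\ge m|\varphi|_U^2\qquad\forall\varphi\in V,\tag{4.4}
$$

and the right-hand side of (4.3) has norm at most $\|f\|+C_cs^2$. The Lax–Milgram theorem gives a unique solution $u=:\Phi(g,y)$, and $|u|_U\le\rho$ for every $y$. In view of (3.4), the field $r+u$ is a velocity solving (4.1) if and only if $u=\Phi(g,u)$.

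For $i=1,2$, let $u_i:=\Phi(g_i,y_i)$ and $r_i:=Rg_i$. Subtracting the two equations and testing with $e:=u_1-u_2$, we find

$$
\begin{aligned}
B_{g_1,y_1}(e,e)={}&k(r_2+y_2,u_2,e)-k(r_1+y_1,u_2,e)\\
&+c(r_2+u_2,r_2-r_1,e)+c(r_2-r_1,r_1,e).
\end{aligned}
$$

We use (4.4) on the left, and (3.1), (3.2), (3.5) and $|u_2|_U\le\rho$ on the right. The result is

$$
m\,|\Phi(g_1,y_1)-\Phi(g_2,y_2)|_U\le N\rho\,|y_1-y_2|_U+C\|g_1-g_2\|_{T_D}.\tag{4.5}
$$

Since $N\rho<m$, each $\Phi(g,\cdot)$ is a contraction of $V$ and has exactly one fixed point. At the fixed points, (4.5) becomes

$$
(m-N\rho)|u_1-u_2|_U\le C\|g_1-g_2\|_{T_D}.
$$

The assertion for $v=Rg+u$ follows from (3.5). □

## 5 Adjoint System

Fix $g\in\mathcal U_{ad}$, with velocity $v=Rg+u$. For $\varphi\in X$ and $z\in U$, define the bounded bilinear form

$$
\begin{aligned}
\mathcal A(\varphi,z):={}&a(\varphi,z)+c(v,\varphi,z)+c(\varphi,v,z)+d(v,\varphi,z)\\
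&+\frac12\int_{\Gamma_N}\Psi'(v\cdot\boldsymbol n)(\varphi\cdot\boldsymbol n)\,u\cdot z\,\mathrm dS.
\end{aligned}
$$

The adjoint system asks for $(z,\pi)$ and $(z_r,\pi_r)$ in $V\times Q$ such that

$$
\mathcal A(\varphi,z)-b(\varphi,\pi)=(v-v_\Omega,\varphi)_\Omega\qquad\forall\varphi\in U,\tag{5.1}
$$

$$
a(\varphi,z_r)-b(\varphi,\pi_r)=d(v,\varphi,z)\qquad\forall\varphi\in U.\tag{5.2}
$$

This is the system [12, (8.1), (8.2)]. For $\pi_r$ we follow the sign of [12, (8.5), (9.3)], with which the traction is defined there. Equation (8.2) of [12] has the opposite sign, which does not affect unique solvability.

**Theorem 5.1** *Assume (2.3) and (4.2). For every $g\in\mathcal U_{ad}$, the system (5.1), (5.2) has exactly one solution, and $|z|_U\le C$.*

*Proof* For $z\in V$, (4.4) and (3.1) give

$$
\mathcal A(z,z)=B_{g,u}(z,z)+c(z,u,z)+\frac12\int_{\Gamma_N}\Psi'(v\cdot\boldsymbol n)(z\cdot\boldsymbol n)\,u\cdot z\,\mathrm dS\ge(m-N\rho)|z|_U^2.
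$$

The Lax–Milgram theorem in $V$ determines first $z$ and then $z_r$, and Lemma 3.1 (ii) determines the pressures. Finally, $(m-N\rho)|z|_U\le\lambda_P\|v-v_\Omega\|_{2,\Omega}\le C$. □

The adjoint tractions $\sigma=\nu\partial_{\boldsymbol n}z+\pi\boldsymbol n$ and $\sigma_r=\nu\partial_{\boldsymbol n}z_r+\pi_r\boldsymbol n$ on $\Gamma_D$ are understood through Green's formula, exactly as in [12, (9.2), (9.3)]. That is, for $\varphi\in X$ with $\gamma_D\varphi\in T_D$,

$$
\langle\sigma,\gamma_D\varphi\rangle_{\Gamma_D}=\mathcal A(\varphi,z)-b(\varphi,\pi)-(v-v_\Omega,\varphi)_\Omega,\tag{5.3}
$$

$$
\langle\sigma_r,\gamma_D\varphi\rangle_{\Gamma_D}=a(\varphi,z_r)-b(\varphi,\pi_r)-d(v,\varphi,z).\tag{5.4}
$$

The right-hand sides vanish on $U$, so they depend only on $\gamma_D\varphi$. By Lemma 3.1 (i), they define elements of $T_D'$.

Taking $\varphi=Rh$ in (5.4) and using (3.4), we obtain

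$$
\langle\sigma_r,h\rangle_{\Gamma_D}=-d(v,Rh,z)\qquad\forall h\in T_D.\tag{5.5}
$$

## 6 First Order Optimality Conditions

We keep the notation of Sect. 5. Let $g_a\in\mathcal U_{ad}$ be a second control, with velocity $v_a=Rg_a+u_a$. Put $h:=g_a-g$ and $w:=v_a-v$. Then $w$ is solenoidal, $\gamma_Dw=h$ and $u_a-u=w-Rh$.

Subtract the two state equations (4.1), both tested with $z\in V$:

$$
\begin{aligned}
&a(w,z)+c(v,w,z)+c(w,v,z)+c(w,w,z)+d(v,w-Rh,z)\\
&\qquad+\frac12\int_{\Gamma_N}\big[\Psi(v_a\cdot\boldsymbol n)-\Psi(v\cdot\boldsymbol n)\big]u_a\cdot z\,\mathrm dS=0.
\end{aligned}
$$

By the definition of $\mathcal A$, this reads

$$
\mathcal A(w,z)-d(v,Rh,z)=-\mathcal E,\qquad\mathcal E:=c(w,w,z)+\frac12\int_{\Gamma_N}\Theta\cdot z\,\mathrm dS,\tag{6.1}
$$

where

$$
\begin{aligned}
\Theta:={}&\big[\Psi(v_a\cdot\boldsymbol n)-\Psi(v\cdot\boldsymbol n)\big](u_a-u)\\
&+\big[\Psi(v_a\cdot\boldsymbol n)-\Psi(v\cdot\boldsymbol n)-\Psi'(v\cdot\boldsymbol n)\,w\cdot\boldsymbol n\big]u.
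\end{aligned}
$$

By (2.3), we have the pointwise bound $|\Theta|\le M|w||u_a-u|+\frac L2|w|^2|u|$. Each resulting boundary integrand is a product of at most four traces, all in $L^4(\Gamma)$. Hölder's inequality and Theorems 4.2 and 5.1 therefore give

$$
|\mathcal E|\le C\big(\|w\|_X^2+\|w\|_X|u_a-u|_U+\|w\|_X^2|u|_U\big)|z|_U\le C_*\|h\|_{T_D}^2,\tag{6.2}
$$

with $C_*$ independent of $g$, $g_a$ and $\tau$.

By (5.3) with $\varphi=w$ and by (5.5), the first equation in (6.1) is

$$
(v-v_\Omega,w)_\Omega+\langle\sigma+\sigma_r,h\rangle_{\Gamma_D}=-\mathcal E.
$$

Expanding the two squares in (2.4), we arrive at the identity

$$
j(g_a)-j(g)=\tau(g,h)_{\Gamma_D}-\langle\sigma+\sigma_r,h\rangle_{\Gamma_D}+\Big[\frac12\|w\|_{2,\Omega}^2+\frac\tau2\|h\|_{T_D}^2-\mathcal E\Big].\tag{6.3}
$$

The bracket is $O(\|h\|_{T_D}^2)$ by Theorem 4.2 and (6.2). The main result follows.

**Theorem 6.1** *Assume (2.3) and (4.2), which hold under the hypotheses of [12]. Let $v_\Omega\in L^2(\Omega)^n$ and $\tau\ge0$, and let $\widehat g$ be a solution of (2.4). Then the adjoint system (5.1), (5.2) at $\widehat g$ has a unique solution $(\widehat z,\widehat\pi),(\widehat z_r,\widehat\pi_r)\in V\times Q$, and its tractions satisfy*

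$$
\tau(\widehat g,g_a-\widehat g)_{\Gamma_D}-\langle\widehat\sigma+\widehat\sigma_r,g_a-\widehat g\rangle_{\Gamma_D}\ge0\qquad\forall g_a\in\mathcal U_{ad}.\tag{6.4}
$$

*The left-hand side is the derivative of $j$ at $\widehat g$ in the direction $g_a-\widehat g$.*

*Proof* The first assertion is Theorem 5.1. Apply (6.3) to the admissible controls $\widehat g$ and $\widehat g+t(g_a-\widehat g)$, where $0<t\le1$. The increment of $j$ is nonnegative, and it equals $t$ times the left-hand side of (6.4) plus $O(t^2)$. Divide by $t$ and let $t\to0$. □

**Remark 6.2** The inequality printed in [12, (9.7)] has $\widehat\sigma_r-\widehat\sigma$ in place of $-\widehat\sigma_r-\widehat\sigma$. The discrepancy arises in the display just before it, which states (5.5) with the opposite sign. The preceding inequality [12, (9.6)] is correct, and by (5.5) it is equivalent to (6.4). One may also keep (9.7) as printed and reverse the sign of the right-hand side of the second adjoint problem.

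**Remark 6.3** The same proof applies to local minimizers and to any convex subset of $\mathcal U_{ad}$, such as the controls supported in a given inlet. If $\tau\ge2C_*$, the bracket in (6.3) is nonnegative, so (6.4) is then also sufficient for global optimality.

## 7 An Example Concerning the Sign

This section is not used in the proof of Theorem 6.1. It shows that the correction in Remark 6.2 cannot be avoided.

Take $\Omega=(0,1)^2$, $\Gamma_N=\{1\}\times(0,1)$, $\nu=1$, $f=0$ and any $\tau>0$. Let

$$
\Psi(t)=\big(\min\{t,0\}^2+\delta^2\big)^{1/2},
$$

which is the regularization [12, (2.7)]. Here $M=1$, so we can fix a radius $\widehat\eta$ that satisfies [12, (5.2)] for all $\delta\in(0,1)$.

Choose a smooth function $\theta_1$ equal to $0$ near $0$ and to $1$ near $1$. Choose also a nonnegative, nonzero $\theta_2\in C_c^\infty(0,\frac12)$, and set

$$
\chi:=\big(\theta_1(x_1)\theta_2'(x_2),\,-\theta_1'(x_1)\theta_2(x_2)\big)\in V,\qquad v_\Omega:=\Delta\chi.
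$$

Since $\partial_{\boldsymbol n}\chi=0$ on $\Gamma$, we have $(v_\Omega,\varphi)_\Omega=-a(\varphi,\chi)$ for all $\varphi\in X$.

*The optimal control.* The control $0$ has velocity $0$. For any $g\in\mathcal U_{ad}$, testing (4.3) with $u$ gives $m|u|_U\le4\kappa^2C_c\|g\|_{T_D}^2$. Since $a(Rg,\chi)=0$,

$$
j(g)-j(0)=\frac12\|v\|_{2,\Omega}^2+a(u,\chi)+\frac\tau2\|g\|_{T_D}^2\ge\Big(\frac\tau2-\frac{4\kappa^2C_c}{m}|\chi|_U\Big)\|g\|_{T_D}^2.
$$

We scale $\theta_2$, independently of $\delta$, so that the last coefficient is positive. Then $\widehat g=0$ is optimal. It is an interior point of $\mathcal U_{ad}$, so (6.4) gives $\widehat\sigma=-\widehat\sigma_r$.

*The reference traction.* At $\widehat g=0$, equation (5.1) gives

$$
a(\varphi,\widehat z-\chi)+\frac\delta2\int_{\Gamma_N}\varphi\cdot(\widehat z-\chi)\,\mathrm dS=-\frac\delta2\int_{\Gamma_N}\varphi\cdot\chi\,\mathrm dS\qquad\forall\varphi\in V.
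$$

Taking $\varphi=\widehat z-\chi$, we see that $|\widehat z-\chi|_U=O(\delta)$.

The Poiseuille flow $P=(x_2(1-x_2),0)$, with pressure $2(1-x_1)$, solves (2.2) with datum $h:=\gamma_DP$. The extension of $h$ by zero is Lipschitz on $\Gamma$, so $h\in T_D$ and $Rh=P$. By (5.5) and an integration by parts,

$$
\langle\widehat\sigma_r,h\rangle_{\Gamma_D}=-\frac\delta2\int_{\Gamma_N}P\cdot\widehat z\,\mathrm dS=\frac\delta2\Big(\int_0^{1/2}(1-2x_2)\theta_2(x_2)\,\mathrm dx_2+O(\delta)\Big).
$$

This is positive for small $\delta$. For small $t>0$, the control $g_a=-th$ is admissible and

$$
\langle\widehat\sigma_r-\widehat\sigma,g_a-\widehat g\rangle_{\Gamma_D}+\tau(\widehat g,g_a-\widehat g)_{\Gamma_D}=-2t\langle\widehat\sigma_r,h\rangle_{\Gamma_D}<0.
$$

Thus the inequality with the printed sign fails at an optimal control.

## 8 Conclusions

The optimality system of [12], with one sign corrected, holds under the regularity assumption (2.3) and the smallness condition (4.2), both implied by the hypotheses of that paper. The inequality $N\rho<m$ makes the Oseen iteration a contraction and the adjoint form coercive. The identity (6.3) then gives the derivative of the cost with a quadratic remainder. The dependence of the reference flow on the control is accounted for by the one-line relation (5.5).

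## References

1. Braack, M., Mucha, P.B.: Directional do-nothing condition for the Navier–Stokes equations. J. Comput. Math. **32**(5), 507–521 (2014)
2. Bruneau, C.-H., Fabrie, P.: New efficient boundary conditions for incompressible Navier–Stokes equations: a well-posedness result. RAIRO Modél. Math. Anal. Numér. **30**(7), 815–840 (1996)
3. Galdi, G.P.: An Introduction to the Mathematical Theory of the Navier–Stokes Equations. Steady-State Problems, 2nd edn. Springer (2011)
4. Girault, V., Raviart, P.-A.: Finite Element Methods for Navier–Stokes Equations. Springer, Berlin (1986)
5. Gunzburger, M.D., Hou, L.S., Svobodny, T.P.: Analysis and finite element approximation of optimal control problems for the stationary Navier–Stokes equations with Dirichlet controls. RAIRO Modél. Math. Anal. Numér. **25**(6), 711–748 (1991)
6. Ito, K., Kunisch, K., Peichl, G.H.: Variational approach to shape derivatives. ESAIM Control Optim. Calc. Var. **14**(3), 517–539 (2008)
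7. Kasumba, H., Kunisch, K.: On shape sensitivity analysis of the cost functional without shape sensitivity of the state variable. Control Cybernet. **40**(4) (2011)
8. Laurain, A., Lopes, P.T.P., Nakasato, J.C.: An abstract Lagrangian framework for computing shape derivatives. arXiv:2011.00873
9. Manzoni, A., Quarteroni, A., Salsa, S.: A saddle point approach to an optimal boundary control problem for steady Navier–Stokes equations. Math. Eng. **1**(2), 252–280 (2019)
10. McLean, W.: Strongly Elliptic Systems and Boundary Integral Equations. Cambridge University Press, Cambridge (2000)
11. Nogueira, P., Silvestre, A.L.: Navier–Stokes equations with regularized directional boundary condition. In: Nonlinear Differential Equations and Applications. CIM Series in Mathematical Sciences. Springer, Cham (2024)
12. Nogueira, P., Silvestre, A.L., Tiago, J.: Steady Navier–Stokes equations with regularized directional do-nothing boundary condition: optimal boundary control for a velocity tracking problem. Appl. Math. Optim. **91**, 24 (2025)
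13. Pollock, S., Rebholz, L.G., Xiao, M.: Anderson-accelerated convergence of Picard iterations for incompressible Navier–Stokes equations. arXiv:1810.08494
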